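\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\bfC}{\mathbf C}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbT}{\mathbb T}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcU}{\mathcal U}
\newcommand{\mcV}{\mathcal V}
\newcommand{\mcR}{\mathcal R}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\dL}{\mathbf d_\Lambda}
\newcommand{\ett}{\mathbf 1}
\DeclareMathOperator*{\esssup}{ess\,sup}
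\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{A Short Proof of the Nonlinear Snell Envelope Representation\\ for Path-Dependent Controller-Stopper Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Perninge's theorem that a zero-sum controller-stopper game with Lipschitz, path-dependent and possibly degenerate dynamics has a value, and that this value is the nonlinear Snell envelope associated with a backward stochastic differential equation (BSDE) with constrained jumps. One backward recursion over finitely many actions produces an approximate saddle point for the original game and for its randomized version simultaneously. Neither reflected BSDEs nor an extension of the probability space are needed.

The control set is compact, the rewards have polynomial growth and are locally uniformly continuous in the path and the control, and the terminal reward satisfies a one-sided continuity condition in time, in either direction. When the direction allows only upward jumps, the value is continuous and stopping at first contact is optimal. In the other direction continuity can fail, but only where the terminal reward is discontinuous.
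\end{abstract}

\section{Introduction}
Fix a horizon $T>0$, a compact set $U\subset\R^d$ and an initial condition $z=(t,\bx)$ consisting of a time and a continuous path. A controller selects a $U$-valued process $u$, which determines the state through
\begin{align}\label{eq:sde}
X^{z,u}_s=\bx(s\wedge t)+\int_t^{s\vee t}a(r,X^{z,u},u_r)\,dr+\int_t^{s\vee t}\sigma(r,X^{z,u},u_r)\,dW_r,\quad s\in[0,T].
\end{align}
A stopper ends the game at a time $\tau$, and the expected payment from the controller to the stopper is
\begin{align*}
J(z;u,\tau):=\E\Big[\psi(\tau,X^{z,u})+\int_t^\tau f(r,X^{z,u},u_r)\,dr\,\Big|\,\mcF_t\Big].
\end{align*}
In the terminology of Perninge \cite{P1}, the lower and upper values are
\begin{align*}
\underline v(z):=\essinf_{u\in\mcU_t}\esssup_{\tau\in\mcT_t}J(z;u,\tau),\qquad
\bar v(z):=\esssup_{\tau^S\in\mcT^S_t}\essinf_{u\in\mcU_t}J(z;u,\tau^S(u)),
\end{align*}
where $\mcT^S_t$ is the set of non-anticipative stopping strategies. Theorem~3.1 of \cite{P1} states that both equal a continuous deterministic function $v$, and that
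\begin{align*}
v(z)=\esssup_{\tau\in\mcT^\mcR_t}Y^{z;\tau}_t .
\end{align*}
Here $Y^{z;\tau}$ is the maximal solution of a BSDE with constrained jumps and horizon $\tau$, in which the control is replaced by the latest mark of a Poisson random measure $\mu$.

Our proof rests on the following observation. If the control is frozen during one time step, then the conditional law of the state over that step is the same whatever the intensity of $\mu$, and whether or not $\mu$ is observed. The elementary backward recursion for the discretized game therefore gives martingale inequalities that hold in the large filtration and under all intensities at once. From them we get a stopping rule that works against every control, randomized or not, and a step control that works against every stopping time, randomized or not. It then remains to write down an intensity under which the marks follow that step control.

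\medskip

\textbf{Related literature} Controller-stopper games go back to Maitra and Sudderth \cite{MS}. Markovian diffusion models were treated by viscosity methods in \cite{BH}, path-dependent models with controlled drift in \cite{KZ}, and models with controlled volatility in \cite{NZ,BY}. BSDEs with constrained jumps were developed in \cite{KMPZ,KP}. They were linked to Markovian controller-stopper games in \cite{CCP} and to path-dependent control problems in \cite{FP,BCFP}.

The only earlier proof of the theorem that we know is the one in \cite{P1}. It starts from the penalized reflected BSDEs and the optimal stopping theory of \cite{P0}. For one inequality it uses two time grids, constructs a point process on an auxiliary probability space, truncates its unbounded intensity, and transfers stopping times between filtrations. For the other it appeals to \cite{BCFP}. The sequel \cite{P2} adds a further randomization argument to show that the first contact rule is optimal.

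Several ideas used below are borrowed. Approximation by step controls is classical \cite{Krylov}; see \cite{ET} for its role in comparing formulations of control problems. A recursion on a stopping grid, with an infimum over all controls in each period, appears in \cite{NZ} and in \cite[Section~4.1]{P1}. Comparing discrete and continuous contact times, as we do in Proposition~\ref{prop:contact}, is an idea of Nutz and Zhang \cite{NZ}. Lemma~\ref{lem:bsde} is a version of the dual formula of Kharroubi and Pham \cite{KP}, which we prove by the optional decomposition argument of El Karoui and Quenez \cite{EQ}. The intensity in Lemma~\ref{lem:track} is modeled on the point processes that \cite{FP,BCFP} construct on an extended space.

\medskip

\textbf{Contribution} What is new is the proof. It takes place on the given probability space, involves only bounded intensities, and needs no penalization and no continuous-time dynamic programming principle for the game. It relies on textbook stochastic calculus only; in particular, existence of the maximal solution is proved here. The first contact principle of \cite{P2} is obtained along the way.

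One hypothesis calls for a comment. The one-sided continuity condition on $\psi$ is printed in \cite{P1} in one direction and used there in the other, and in the printed direction $v$ need not be continuous (Remark~\ref{rem:sign}). We prove the whole theorem in the direction that is used. In the printed direction we prove all its other assertions, together with continuity of $v$ wherever $\psi$ is continuous.

\medskip

\textbf{Outline} Section~\ref{sec:prel} contains the setting and some routine estimates. Section~\ref{sec:main} states the theorem and reduces it to finding an approximate saddle point. That saddle point is constructed in Section~\ref{sec:proof}.

\section{Preliminaries}\label{sec:prel}
\subsection{Probabilistic setup}
The complete probability space $(\Omega,\mcF,\Prob)$ carries a $d$-dimensional Brownian motion $W$ and, independently, a Poisson random measure $\mu$ on $[0,T]\times U$ with compensator $\lambda(de)\,ds$. The measure $\lambda$ is finite and charges every nonempty open subset of $U$. We write $\tilde\mu$ for the compensated measure, $\bbF=(\mcF_s)$ for the augmented filtration of $W$, and $\bbF^\mcR=(\mcF^\mcR_s)$ for that of $(W,\mu)$.

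Let $\mcV$ be the set of $\bbF^\mcR$-predictable fields $\nu_s(e)$ with $0<\inf\nu\le\sup\nu<\infty$. For $\nu\in\mcV$, let $\kappa^\nu$ be the stochastic exponential of $\int_0^\cdot\!\int_U(\nu-1)\,d\tilde\mu$. Put $d\Prob^\nu:=\kappa^\nu_T\,d\Prob$ and
\[
\E^\nu_s[\,\cdot\,]:=\E^\nu[\,\cdot\,|\,\mcF^\mcR_s].
\]
Note that $\nu\equiv1$ gives $\Prob$. We use the following standard facts; see \cite[Chapter~III]{JS} and \cite[Chapters~VI--VII]{DM}.
\begin{itemize}
\item \emph{Girsanov's theorem.} The process $\kappa^\nu$ is a strictly positive square integrable martingale. Under $\Prob^\nu$, the process $W$ is an $\bbF^\mcR$-Brownian motion and $\mu$ has compensator $\nu_s(e)\lambda(de)\,ds$. By Bayes' formula, $\E^\nu_s$ depends only on the restriction of $\nu$ to $(s,T]$. If $\nu=1$ on $[0,s]$, then $\Prob^\nu=\Prob$ on $\mcF^\mcR_s$.
\item \emph{Doob--Meyer decomposition and martingale representation.} A c\`adl\`ag $(\Prob,\bbF^\mcR)$-submartingale $R$ on $[t,T]$ with $\E\sup_s|R_s|^2<\infty$ can be written in exactly one way as
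\[
R_s=R_t+\int_t^sZ\,dW+\int_t^s\!\!\int_UV\,d\tilde\mu+A_s,
\]
with $Z,V,A$ predictable and square integrable, and $A$ nondecreasing with $A_t=0$.
\end{itemize}
The measures $\Prob^\nu$ are all equivalent. Thus ``almost surely'', which we usually omit, is unambiguous, and so are stochastic integrals with respect to $W$.

\subsection{Notations}
\begin{itemize}
\item $\bfC^d$ is the space of continuous paths $[0,T]\to\R^d$, and $\|\bx\|_s:=\sup_{r\le s}|\bx(r)|$. On $\Lambda:=[0,T]\times\bfC^d$, with generic points $z=(t,\bx)$ and $z'=(t',\bx')$, we use the pseudo-metric
\[
\dL(z,z'):=|t-t'|+\|\bx(\cdot\wedge t)-\bx'(\cdot\wedge t')\|_T .
\]
Convergence in the product topology implies convergence for $\dL$.
\item $\mcU$ and $\mcU^\mcR$ are the sets of $U$-valued processes on $[0,T]$ that are progressively measurable for $\bbF$ and $\bbF^\mcR$, respectively. Only the restriction of a control to $[t,T]$ enters \eqref{eq:sde}, and $\mcU_t$ is the set of restrictions of elements of $\mcU$.
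\item $\mcT_t$ and $\mcT^\mcR_t$ are the sets of $[t,T]$-valued stopping times of $\bbF$ and $\bbF^\mcR$, respectively.
\item For $\alpha\in\mcU^\mcR$, the process $X^{z,\alpha}$ solves \eqref{eq:sde} with control $\alpha$, and
\[
F^{z,\alpha}_s:=\int_t^{s\vee t}f(r,X^{z,\alpha},\alpha_r)\,dr,\qquad G^{z,\alpha}_s:=F^{z,\alpha}_s+\psi(s,X^{z,\alpha}).
\]
Superscripts are dropped when they are clear, and $X',F',G'$ correspond to primed data.
\item A \emph{modulus} is a nondecreasing function on $[0,\infty)$ that tends to $0$ at $0$. The constants $C$ and $C_K$ may change between occurrences.
\end{itemize}

\begin{defn}
A map $\tau^S:\mcU_t\to\mcT_t$ belongs to $\mcT^S_t$ if $\{\tau^S(u)\le s\}=\{\tau^S(\tilde u)\le s\}$ up to a null set whenever $u=\tilde u$ a.e.\ on $[t,s]\times\Omega$. A \emph{stopping rule} is a map $\theta:\bfC^d\to[t,T]$ such that each $\{\theta\le s\}$ is a Borel set determined by the path on $[0,s]$.
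\end{defn}
If $\theta$ is a stopping rule, then $\theta(X^{z,\alpha})\in\mcT^\mcR_t$, and $u\mapsto\theta(X^{z,u})$ belongs to $\mcT^S_t$ by pathwise uniqueness.

\begin{defn}
For $k\ge1$, fix a finite, ordered $1/k$-net $U_k\subset U$. A \emph{$k$-step control} is a $U_k$-valued element of $\mcU^\mcR$ that is constant on each interval $[jT/k,(j+1)T/k)$. The grid $\bbT^t_k$ consists of $t$ and the multiples of $T/k$ in $[t,T]$, and $\lceil s\rceil_k$ is its first point in $[s,T]$. For $s<T$, we write $s^+$ for the first multiple of $T/k$ strictly after $s$.
\end{defn}
Every $\alpha\in\mcU^\mcR$ has a $k$-step approximation $\alpha^k$. On the first interval use any fixed point of $U_k$. On each later interval use the first point of $U_k$ nearest to the mean of $\alpha$ over the preceding interval. Then $\alpha^k\in\mcU$ if $\alpha\in\mcU$. By Lebesgue's differentiation theorem and bounded convergence,
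\begin{align}\label{eq:dense}
\E^\nu\int_0^T|\alpha^k_r-\alpha_r|\,dr\to0\quad\text{for every }\nu\in\mcV.
\end{align}

\subsection{Assumptions}
All coefficients are progressively measurable for the canonical filtration on $\bfC^d$, jointly with the control variable.

\begin{ass}\label{ass:sde}
The pair $\phi:=(a,\sigma):\Lambda\times U\to\R^d\times\R^{d\times d}$ satisfies
\[
|\phi(t,\bx,b)|\le C(1+\|\bx\|_t),\qquad|\phi(t,\bx,b)-\phi(t,\bx',b)|\le C\|\bx-\bx'\|_t .
\]
For each $K$, it is continuous in $b$, uniformly over $\{(t,\bx):\|\bx\|_t\le K\}$.
\end{ass}

\begin{ass}\label{ass:reward}
There are $C,q>0$ and moduli $(\varpi_K)_{K>0}$ such that:
\begin{enumerate}[i)]
\item $|f(t,\bx,b)|+|\psi(t,\bx)|\le C(1+\|\bx\|_t^q)$, and $\psi(\cdot,\bx)$ is c\`adl\`ag;
\item $|f(t,\bx,b)-f(t,\bx',b')|\le\varpi_K(\|\bx-\bx'\|_t+|b-b'|)$ when $\|\bx\|_t\vee\|\bx'\|_t\le K$;
\item one of the following two inequalities holds for all $K$ and all $z,z'$ with $t\le t'$ and $\|\bx\|_t\vee\|\bx'\|_{t'}\le K$:
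\begin{align}
\psi(z)-\psi(z')&\le\varpi_K(\dL(z,z')),\tag{$+$}\label{eq:up}\\
\psi(z')-\psi(z)&\le\varpi_K(\dL(z,z')).\tag{$-$}\label{eq:down}
\end{align}
\end{enumerate}
\end{ass}
Condition \eqref{eq:up} allows upward jumps in time, and \eqref{eq:down} allows downward jumps. Taking $t=t'$ in either gives
\begin{align}\label{eq:space}
|\psi(t,\bx)-\psi(t,\bx')|\le\varpi_K(\|\bx-\bx'\|_t)\quad\text{when }\|\bx\|_t\vee\|\bx'\|_t\le K.
\end{align}

\begin{rem}\label{rem:sign}
Assumption~2.4 of \cite{P1} displays \eqref{eq:down}, which is the direction imposed in \cite{NZ} for a \emph{minimizing} stopper. However, the proof of Lemma~4.4 in \cite{P1} uses \eqref{eq:up}, and Remark~4.2 of \cite{P2} takes the jumps of $\psi$ to be positive. The continuity assertion of the theorem is false under \eqref{eq:down}: for $f=0$ and $\psi(t,\bx)=\ett_{[0,T/2)}(t)$, the value is $\psi$ itself. We therefore regard \eqref{eq:up} as the intended hypothesis. The case \eqref{eq:down} is deduced from it in Section~\ref{sec:down}.
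\end{rem}

\subsection{Preliminary estimates}
The usual SDE estimates are uniform in $\nu$, because $W$ is a Brownian motion under every $\Prob^\nu$. For $X=X^{z,\alpha}$, let $\osc_h(X)$ be the supremum of $|X_s-X_{s'}|$ over $s,s'\in[t,T]$ with $|s-s'|\le h$, and put
\[
\Gamma_{L,h}:=\{\|X\|_T\le L,\ \osc_h(X)\le h^{1/8}\}.
\]

\begin{prop}\label{prop:est}
Let $\|\bx\|_t\vee\|\bx'\|_{t'}\le K$. The following bounds hold with constants and moduli $\gamma_K,\eta_K$ that are independent of $z,z'$, of $\alpha,\alpha'\in\mcU^\mcR$ and of $\nu\in\mcV$. For $p\ge1$ and $s\in[t,T]$,
\begin{gather}
\E^\nu_s\|X\|_T^p\le C_p(1+\|X\|_s^p),\label{eq:mom}\\
\E^\nu_t\big[(1+\|X\|_T^q)\ett_{\Gamma_{L,h}^c}\big]\le C_K(L^{-1}+h^{1/4}),\label{eq:bad}\\
\E^\nu\big[\|X-X'\|_T+\|F-F'\|_T+\|G-G'\|_T\big]\le\gamma_K\Big(\dL(z,z')+\E^\nu\!\int_{t\vee t'}^T|\alpha_r-\alpha'_r|\,dr\Big).\label{eq:stab}
\end{gather}
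The modulus $\gamma_K$ depends on $\psi$ only through its growth bound and \eqref{eq:space}. Under \eqref{eq:up}, we also have
\begin{align}\label{eq:round}
\E^\nu_t\Big[\sup_{t\le s\le s'\le(s+h)\wedge T}(G_s-G_{s'})\Big]\le\eta_K(h).
\end{align}
\end{prop}

\begin{proof}
The Burkholder--Davis--Gundy (BDG) and Gr\"onwall inequalities give \eqref{eq:mom}. By BDG, the oscillation of $X$ on a subinterval of $[t,T]$ of length $h$ has conditional fourth moment at most $C_Kh^2$. Summing over a partition gives $\E^\nu_t[\osc_h(X)^4]\le C_Kh$. Hence $\Gamma_{L,h}^c$ has conditional probability at most $C_K(L^{-2}+h^{1/2})$, and \eqref{eq:bad} follows by Cauchy--Schwarz.

Let $\delta$ be the argument of $\gamma_K$ in \eqref{eq:stab}. BDG and Gr\"onwall yield
\[
\E^\nu\|X-X'\|_T^2\le C_K(\delta+\delta^2)+C\,\E^\nu\int_{t\vee t'}^T|\phi(r,X,\alpha_r)-\phi(r,X,\alpha'_r)|^2\,dr .
\]
By \eqref{eq:mom} and the Markov and Cauchy--Schwarz inequalities, the set where $\|X\|_T\vee\|X'\|_T>L$ or $|\alpha_r-\alpha'_r|>\sqrt\delta$ contributes at most $C_K(L^{-1}+\delta^{1/4})$ to the last term. Off this set the integrand tends to $0$ uniformly as $\delta\to0$, for fixed $L$. So $\E^\nu\|X-X'\|_T^2\to0$ uniformly as $\delta\to0$. For $F-F'$ and $G-G'$, discard in addition the event $\{\|X-X'\|_T>\eps\}$, with $\eps$ small, and use Assumption~\ref{ass:reward}.ii) and \eqref{eq:space} in the same way.

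Under \eqref{eq:up}, the supremum in \eqref{eq:round} is at most $\varpi_L(h+h^{1/8})+C(1+L^q)h$ on $\Gamma_{L,h}$. Apply \eqref{eq:bad} on the complement, and let $h\to0$ and then $L\to\infty$.
\end{proof}

\section{Dual representation of the game}\label{sec:main}
Fix $\beta_0\in U$. Let $I^t_s$ be the mark of the last atom of $\mu$ in $(t,s]$, or $\beta_0$ if there is none. Thus $I^t\in\mcU^\mcR$ and $I^t_s=\beta_0+\int_t^s\!\int_U(e-I^t_{r-})\mu(dr,de)$ for $s\ge t$. For $\tau\in\mcT^\mcR_t$ and $X=X^{z,I^t}$, consider the BSDE
\begin{align}\label{eq:bsde}
\begin{cases}
Y_s=\psi(\tau,X)+\int_s^\tau f(r,X,I^t_r)\,dr-\int_s^\tau Z_r\,dW_r-\int_s^\tau\!\int_UV_r(e)\,\mu(dr,de)-(K^-_\tau-K^-_s),\\[2pt]
V_s(e)\ge0,\quad d\Prob\otimes ds\otimes\lambda(de)\text{-a.e.},
\end{cases}
\end{align}
on $[t,\tau]$. In a \emph{solution}, $Y$ is c\`adl\`ag and $\bbF^\mcR$-adapted, $Z,V,K^-$ are predictable, $K^-$ is c\`adl\`ag and nondecreasing with $K^-_t=0$, and
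\[
\E\Big[\sup_{s\in[t,\tau]}|Y_s|^2+\int_t^\tau|Z_s|^2ds+\int_t^\tau\!\!\int_U|V_s(e)|^2\lambda(de)\,ds+|K^-_\tau|^2\Big]<\infty .
\]
A solution is \emph{maximal} if its first component dominates that of every other solution. Our candidate for the value is the deterministic function
\begin{align}\label{eq:v}
v(z):=\inf_{u\in\mcU}\Phi(z,u),\qquad\text{where }\Phi(z,u):=\sup_{\tau\in\mcT_t}\E\big[G^{z,u}_\tau\big].
\end{align}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:sde} and~\ref{ass:reward} hold. For every $z\in\Lambda$ and $\tau\in\mcT^\mcR_t$, the BSDE \eqref{eq:bsde} has a unique maximal solution. Its first component $Y^{z;\tau}$ satisfies
\begin{align}\label{eq:main}
v(z)=\underline v(z)=\bar v(z)=\esssup_{\tau\in\mcT^\mcR_t}Y^{z;\tau}_t .
\end{align}
Under \eqref{eq:up}, the function $v$ is continuous on $\Lambda$, and the first contact rule
\begin{align}\label{eq:theta}
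\theta^*(\by):=\min\{s\in[t,T]:v(s,\by)=\psi(s,\by)\}
\end{align}
is optimal: $u\mapsto\theta^*(X^{z,u})$ attains $\bar v(z)$, and $\theta^*(X^{z,I^t})$ attains the last supremum in \eqref{eq:main}. Under \eqref{eq:down}, the function $v$ is continuous at every continuity point of $\psi$.
\end{thm}

\subsection{The dual game}
In the dual game the control is $I^t$, and the controller chooses $\nu$. The first lemma identifies $Y^{z;\tau}_t$ as the least cost she can achieve against $\tau$.

\begin{lem}\label{lem:bsde}
The BSDE \eqref{eq:bsde} has a unique maximal solution, and $Y^{z;\tau}_t=\essinf_{\nu\in\mcV}\E^\nu_t\big[G^{z,I^t}_\tau\big]$.
\end{lem}

\begin{proof}
Put $\xi:=G^{z,I^t}_\tau$ and $R_s:=\essinf_{\nu}\E^\nu_s\xi$ for $s\in[t,T]$. In terms of $\hat Y:=Y+F^{z,I^t}$, the BSDE reads
\begin{align}\label{eq:fwd}
\hat Y_s=\hat Y_t+\int_t^sZ\,dW+\int_t^s\!\!\int_UV\,d\mu+K^-_s,\qquad\hat Y_\tau=\xi,\qquad V\ge0 .
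\end{align}
Any solution thus satisfies $\hat Y_{s\wedge\tau}\le\xi-\int_{s\wedge\tau}^\tau Z\,dW$. Since $\kappa^\nu_T\in L^2(\Prob)$, BDG and Cauchy--Schwarz show that $\int Z\,dW$ is a $\Prob^\nu$-martingale. Hence
\begin{align}\label{eq:easy}
\hat Y_{s\wedge\tau}\le R_s\quad\text{for every solution.}
\end{align}

We now build a solution from $R$. By \eqref{eq:mom}, all the variables $|\E^\nu_s\xi|$ are bounded by $C(1+\|X\|_T^q)$. The family $(\E^\nu_r\xi)_\nu$ is directed downward, as two intensities can be pasted after time $r$ along an event in $\mcF^\mcR_r$. So $\E^{\nu_j}_r\xi\downarrow R_r$ for some sequence $(\nu_j)$. For $s\le r$, using $\nu$ up to time $r$ and $\nu_j$ afterwards gives $R_s\le\E^\nu_s\E^{\nu_j}_r\xi\to\E^\nu_sR_r$. Thus $R$ is a submartingale under every $\Prob^\nu$. So is its c\`adl\`ag regularization $\hat R$, defined by right limits along the rationals and $\hat R_T:=\xi$, and we have $\hat R_s\ge R_s$. Moreover $\hat R_\tau=\xi$, because $R_r=\xi$ on $\{\tau\le r\}$.

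Decompose $\hat R$ under $\Prob$ into $(Z,V,A)$ and set $K^-:=A-\int_t^\cdot\!\int_UV\,d\lambda\,dr$. Then $\hat R$ satisfies the equation in \eqref{eq:fwd}. Under $\Prob^\nu$, its predictable finite variation part is
\[
K^-+\int_t^\cdot\!\!\int_UV\nu\,d\lambda\,dr,
\]
and this must be nondecreasing. Taking $\nu\equiv1/n$ and $n\to\infty$ shows that $K^-$ is nondecreasing. Taking $\nu=1+n\ett_{\{V<0\}}$ gives $n\int_t^T\!\int_U|V|\ett_{\{V<0\}}\,d\lambda\,dr\le A_T$ for all $n$, so $V\ge0$.

Hence $\hat R$ yields a solution on $[t,\tau]$. By \eqref{eq:easy}, it is maximal and $\hat R_t=R_t$. Maximality determines $Y$, and uniqueness of the decomposition then determines $(Z,V,K^-)$.
\end{proof}

Next, the dual controller can imitate any step control.

\begin{lem}\label{lem:track}
For every $k$-step control $u$ there are $\nu^n\in\mcV$, equal to $1$ on $[0,t]$, such that
\[
\E^{\nu^n}\int_t^T|I^t_r-u_r|\,dr\to0\quad\text{as }n\to\infty.
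\]
\end{lem}

\begin{proof}
For $s\in\bbT^t_k\setminus\{T\}$, let $B_s:=\{e\in U:|e-u_s|<1/n\}$ and
\[
\nu^n_r(e):=\frac1n+n\,\frac{\ett_{B_s}(e)}{\lambda(B_s)},\qquad r\in(s,s^+].
\]
This field is predictable. It is bounded because $U_k$ is finite and $\lambda$ has full support.

Under $\Prob^{\nu^n}$, atoms with mark in $B_s$ arrive during $(s,s^+]$ at rate at least $n$. The expected time spent in that interval waiting for the first of them is therefore at most $1/n$. Atoms with other marks arrive at rate at most $\lambda(U)/n$, so the probability of ever seeing one is at most $T\lambda(U)/n$. If none occurs, then $|I^t-u|<1/n$ a.e.\ outside the waiting periods. The expectation in the statement is thus at most $\big(T+(k+T^2\lambda(U))\diam U\big)/n$.
\end{proof}

Together, the two lemmas reduce \eqref{eq:main} to finding one good stopping rule and one good step control.

\begin{lem}\label{lem:verif}
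Fix $z$. Suppose that numbers $\ell,m$, a stopping rule $\theta$ and a step control $u\in\mcU$ satisfy
\begin{align}
\E^\nu_t\big[G^{z,\alpha}_{\theta(X^{z,\alpha})}\big]&\ge\ell&&\text{for all }\nu\in\mcV,\ \alpha\in\mcU^\mcR,\tag{L}\label{eq:L}\\
\E^\nu_t\big[G^{z,u}_\tau\big]&\le m&&\text{for all }\nu\in\mcV,\ \tau\in\mcT^\mcR_t.\tag{U}\label{eq:U}
\end{align}
Then all four quantities in \eqref{eq:main} lie in $[\ell,m]$, and $\theta$ secures at least $\ell$ in both the original and the dual game.
\end{lem}

\begin{proof}
Take $\nu\equiv1$, $\alpha\in\mcU$ and $\tau\in\mcT_t$. Expectations in \eqref{eq:L} and \eqref{eq:U} give $\ell\le v(z)\le m$. Conditioning on $\mcF_t$ instead gives
\[
\ell\le\essinf_{\alpha\in\mcU_t}J(z;\alpha,\theta(X^{z,\alpha}))\le\bar v(z)\le\underline v(z)\le m,
\]
where $\bar v\le\underline v$ holds because strategies take values in $\mcT_t$.

By Lemma~\ref{lem:bsde} and \eqref{eq:L} with $\alpha=I^t$, we have $Y^{z;\tau}_t\ge\ell$ for $\tau=\theta(X^{z,I^t})$. Now let $\tau\in\mcT^\mcR_t$ be arbitrary and take $\nu^n$ from Lemma~\ref{lem:track}. Lemma~\ref{lem:bsde} and \eqref{eq:U} give
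\[
Y^{z;\tau}_t\le\E^{\nu^n}_t\big[G^{z,I^t}_\tau\big]\le m+\E^{\nu^n}_t\|G^{z,I^t}-G^{z,u}\|_T .
\]
Since $\Prob^{\nu^n}=\Prob$ on $\mcF^\mcR_t$, the last term tends to $0$ in $L^1(\Prob)$ by \eqref{eq:stab}. Hence $Y^{z;\tau}_t\le m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We start by comparing two initial conditions with $t\le t'$. Since $\mcT_{t'}\subset\mcT_t$, and $\tau\vee t'\in\mcT_{t'}$ for $\tau\in\mcT_t$, any $u,u'\in\mcU$ satisfy
\begin{align}\label{eq:compare}
-\E\|G-G'\|_T\le\Phi(z,u)-\Phi(z',u')\le\E\|G-G'\|_T+\E\sup_{t\le s\le t'}(G_s-G_{t'}).
\end{align}
In Sections~\ref{sec:disc} and~\ref{sec:contact} we assume \eqref{eq:up}.

\subsection{Discretization of the game}\label{sec:disc}
Define $v_k$ on $\Lambda$ by backward recursion: $v_k(T,\cdot):=\psi(T,\cdot)$ and, for $t<T$,
\begin{align}\label{eq:rec}
c_k(z,b):=\E\big[F^{z,b}_{t^+}+v_k(t^+,X^{z,b})\big],\qquad v_k(z):=\psi(z)\vee\min_{b\in U_k}c_k(z,b).
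\end{align}
Here $b$ also denotes the constant control. By induction, using \eqref{eq:space}, \eqref{eq:mom} and \eqref{eq:stab}, the functions $c_k(t,\cdot,b)$ and $v_k(t,\cdot)$ are continuous and of polynomial growth with respect to $\|\cdot\|_t$. For a given initial time $t$, define the stopping rule
\[
\theta_k(\by):=\min\{s\in\bbT^t_k:v_k(s,\by)=\psi(s,\by)\}.
\]

\begin{lem}\label{lem:disc}
Fix $z$ with $\|\bx\|_t\le K$.
\begin{enumerate}[a)]
\item For every $\nu\in\mcV$, every $k$-step control $\alpha$ and every $\bbT^t_k$-valued $\tau\in\mcT^\mcR_t$ with $\tau\le\theta_k(X^{z,\alpha})$,
\[
v_k(z)\le\E^\nu_t\big[F^{z,\alpha}_\tau+v_k(\tau,X^{z,\alpha})\big].
\]
\item Some $k$-step control $u\in\mcU$ satisfies \eqref{eq:U} with $m=v_k(z)+\eta_K(T/k)$.
\end{enumerate}
\end{lem}

\begin{proof}
For a $k$-step control $\alpha$ and $s\in\bbT^t_k$, put $N_s:=F_s+v_k(s,X)$, so that $N_t=v_k(z)$. Let $s<T$. On $\{\alpha_s=b\}$, the process $X$ solves on $[s,s^+]$ the SDE with constant control $b$ and history $X_{\cdot\wedge s}$. Under any $\Prob^\nu$, the increments of $W$ after $s$ are Brownian and independent of $\mcF^\mcR_s$. The flow property of Lipschitz SDEs therefore gives
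\begin{align}\label{eq:key}
\E^\nu_s[N_{s^+}]-N_s=c_k(s,X,\alpha_s)-v_k(s,X)\qquad\text{for every }\nu\in\mcV .
\end{align}
(For an $\mcF^\mcR_s$-measurable history with countably many values, the flow property follows from pathwise uniqueness. It extends to general histories by continuous dependence on the history.)

Before time $\theta_k(X)$ we have $v_k=\min_bc_k$, so the right-hand side of \eqref{eq:key} is nonnegative. Optional sampling gives a).

For b), construct $u$ and $X$ one interval at a time, letting $u$ on $[s,s^+)$ be the first minimizer of $c_k(s,X,\cdot)$ in $U_k$. The initial value is deterministic, and we also use it on $[0,t)$. Then $u\in\mcU$, and by \eqref{eq:key} the process $N$ is a supermartingale under every $\Prob^\nu$. Since $G\le N$ on the grid, \eqref{eq:round} yields
\[
\E^\nu_t[G_\tau]\le\E^\nu_t\big[N_{\lceil\tau\rceil_k}\big]+\eta_K(T/k)\le v_k(z)+\eta_K(T/k).\qedhere
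\]
\end{proof}

\begin{lem}\label{lem:conv}
The function $v$ is continuous, and $v_k(z_k)\to v(z)$ whenever $\dL(z_k,z)\to0$. Moreover, $|v_k(z)|\le C(1+\|\bx\|_t^q)$ with $C$ independent of $k$.
\end{lem}

\begin{proof}
By \eqref{eq:compare}, \eqref{eq:stab} and \eqref{eq:round}, for histories bounded by $K$ we have
\begin{align}\label{eq:Phi}
|\Phi(z,u)-\Phi(z',u')|\le\gamma_K\Big(\dL(z,z')+\E\int_0^T|u_r-u'_r|\,dr\Big)+\eta_K(|t-t'|).
\end{align}
With $u=u'$, this shows that $v$ is continuous.

Let $u\in\mcU$, with step approximations $u^k$. Apply Lemma~\ref{lem:disc} at $z_k$ with $\nu\equiv1$, using $\alpha=u^k$ and the $\bbF$-stopping time $\tau=\theta_k(X^{z_k,u^k})$ in part a). Taking expectations, we get
\[
v(z_k)-\eta_K(T/k)\le v_k(z_k)\le\Phi(z_k,u^k).
\]
The left-hand side tends to $v(z)$. The right-hand side tends to $\Phi(z,u)$ by \eqref{eq:dense} and \eqref{eq:Phi}. As $u$ is arbitrary, $v_k(z_k)\to v(z)$. The growth bound follows from $\psi\le v_k\le\Phi(\cdot,u^k)$ and \eqref{eq:mom}.
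\end{proof}

\subsection{The first contact rule}\label{sec:contact}
The function $\psi$ is upper semicontinuous for the product topology. Indeed, by \eqref{eq:space} it suffices to vary time, and then right-continuity handles limits from the right while \eqref{eq:up} handles limits from the left. By \eqref{eq:v}, we have $v\ge\psi$, with equality at time $T$. The contact set $\{v=\psi\}$ is thus closed, and the minimum in \eqref{eq:theta} exists. Each set $\{\theta^*\le s\}$ is closed and determined by the path on $[0,s]$, so $\theta^*$ is a stopping rule.

\begin{prop}\label{prop:contact}
For all $\nu\in\mcV$, $\alpha\in\mcU^\mcR$ and $\tau\in\mcT^\mcR_t$ with $\tau\le\theta^*(X^{z,\alpha})$,
\[
v(z)\le\E^\nu_t\big[F^{z,\alpha}_\tau+v(\tau,X^{z,\alpha})\big].
\]
\end{prop}

\begin{proof}
Let $X^k,F^k$ correspond to the step controls $\alpha^k$. By \eqref{eq:dense} and \eqref{eq:stab}, after passing to a subsequence, $X^k\to X$ and $F^k\to F$ uniformly, almost surely. Fix such an outcome and let $s$ be a limit point of $s_k:=\theta_k(X^k)$. Along the corresponding subsequence, Lemma~\ref{lem:conv} and upper semicontinuity give
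\[
v(s,X)=\lim v_k(s_k,X^k)=\lim\psi(s_k,X^k)\le\psi(s,X).
\]
Hence $s\ge\theta^*(X)\ge\tau$. It follows that $\tau_k:=\lceil\tau\rceil_k\wedge\theta_k(X^k)\to\tau$ almost surely. By Lemma~\ref{lem:disc}.a),
\[
v_k(z)\le\E^\nu_t\big[F^k_{\tau_k}+v_k(\tau_k,X^k)\big].
\]
By Lemma~\ref{lem:conv} and \eqref{eq:mom}, the variable in brackets converges almost surely to $F_\tau+v(\tau,X)$ and is bounded in $L^2(\Prob^\nu)$. It therefore converges in $L^1(\Prob^\nu)$, and we may let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} under \eqref{eq:up}]
Lemma~\ref{lem:bsde} provides the maximal solution, and Lemma~\ref{lem:conv} the continuity of $v$. Proposition~\ref{prop:contact} with $\tau=\theta^*(X^{z,\alpha})$ is \eqref{eq:L} with $\theta=\theta^*$ and $\ell=v(z)$. Lemma~\ref{lem:disc}.b) gives \eqref{eq:U} with $m=v_k(z)+\eta_K(T/k)$, which tends to $v(z)$. Lemma~\ref{lem:verif} now yields \eqref{eq:main} and the optimality of $\theta^*$.
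\end{proof}

\subsection{Terminal rewards with downward jumps}\label{sec:down}
This subsection is needed only for the case \eqref{eq:down}. We smooth $\psi$ by averaging over the recent past, apply the case already proved, and let the stopper act slightly earlier.

\begin{proof}[Proof of Theorem~\ref{thm:main} under \eqref{eq:down}]
Lemmas~\ref{lem:bsde}--\ref{lem:verif} and \eqref{eq:compare} did not use \eqref{eq:up}. Fix $z=(t,\bx)$ and $\eps>0$, and for $h>0$ put
\[
\psi^h(s,\by):=\frac1h\int_{s-h}^s\psi\big(r\vee t,\by(\cdot\wedge s)\big)\,dr .
\]
This function obeys the same growth bound and the same inequality \eqref{eq:space} as $\psi$. It also satisfies \eqref{eq:up}, with modulus $\delta\mapsto\varpi_K(\delta)+C_K\delta/h$. Let $v^h$ and $\theta^h$ be its value and first contact rule. The growth bound of $v^h$ is uniform in $h$. For $s\le s'$ and paths bounded by $L$, the left inequality in \eqref{eq:compare} gives
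\begin{align}\label{eq:vh}
v^h(s',\by')\le v^h(s,\by)+\gamma_L\big(\dL((s,\by),(s',\by'))\big),
\end{align}
with $\gamma_L$ independent of $h$.

Let $X=X^{z,\alpha}$, $\Gamma:=\Gamma_{L,2h}$ and $\bar s:=(s+2h)\wedge T$. By \eqref{eq:bad}, we can choose $L$ large and then $h$ small, independently of $\alpha$ and $\nu$, so that $\Gamma^c$ contributes at most $\eps$ to each of the two comparisons of expectations below. By \eqref{eq:down} and \eqref{eq:vh}, we may decrease $h$ so that, on $\Gamma$ and for $t\le s\le r\le\bar s$,
\begin{gather}
\psi(r,X)\le\psi(s,X)+\eps,\qquad F_r\le F_s+\eps,\label{eq:g1}\\
v^h(\bar s,X)-\eps\le v^h(\bar s,X_{\cdot\wedge s})\le v^h(r,X)+\eps.\label{eq:g2}
\end{gather}

\textbf{Step 1: the control.} Averaging \eqref{eq:g1} gives $\psi(r,X)\le\psi^h(r,X)+\eps$ on $\Gamma$ for all $r\in[t,T]$. Take the control of Lemma~\ref{lem:disc}.b) for $\psi^h$. For large $k$, it satisfies \eqref{eq:U} for $\psi$ with $m=v^h(z)+3\eps$.

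\textbf{Step 2: the stopping rule.} Let $D:=\{t,t+h,t+2h,\dots\}\cap[t,T]$ and
\[
\theta(\by):=T\wedge\inf\big\{s\in D:v^h(\bar s,\by(\cdot\wedge s))\le\psi(s,\by)+2\eps\big\}.
\]
Write $\rho:=\theta(X)$ and $\vartheta:=\theta^h(X)$, and work on $\Gamma$. Averaging \eqref{eq:g1} again,
\begin{align}\label{eq:g3}
v^h(\vartheta,X)=\psi^h(\vartheta,X)\le\psi(s,X)+\eps\quad\text{if }t\le s\le(\vartheta-h)\vee t\text{ and }\vartheta\le\bar s .
\end{align}
The last point $s\in D$ with $s\le(\vartheta-h)\vee t$ meets these conditions. By \eqref{eq:g2} with $r=\vartheta$, it satisfies the inequality defining $\theta$. Hence $\rho\le(\vartheta-h)\vee t$, and $\rho$ satisfies that inequality as well.

Consider the stopping time $\tau:=\bar\rho\wedge\vartheta$, which on $\Gamma$ lies in $[\rho,\bar\rho]$. There we have $v^h(\tau,X)\le\psi(\rho,X)+3\eps$, by \eqref{eq:g2} if $\tau=\bar\rho$ and by \eqref{eq:g3} with $s=\rho$ otherwise. Proposition~\ref{prop:contact} for $\psi^h$ gives
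\[
v^h(z)\le\E^\nu_t\big[F_\tau+v^h(\tau,X)\big]\le\E^\nu_t[G_\rho]+5\eps,
\]
which is \eqref{eq:L} with $\ell=v^h(z)-5\eps$. By Lemma~\ref{lem:verif}, the four quantities in \eqref{eq:main} differ by at most $8\eps$. As $\eps$ is arbitrary, they coincide.

\textbf{Step 3: continuity.} Let $z$ and $z'$, with $t\le t'$, tend to a continuity point $z_0$ of $\psi$. By \eqref{eq:bad}, $\sup_{t\le s\le t'}\dL((s,X^{z,u}),z_0)\to0$ in probability, uniformly in $u$. Together with \eqref{eq:mom}, this shows that the last term of \eqref{eq:compare} tends to $0$ uniformly in $u$. For $u'=u$, so does $\E\|G-G'\|_T$, by \eqref{eq:stab}. Hence $v(z)-v(z')\to0$, and $v$ is continuous at $z_0$.
\end{proof}

\end{document}
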